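# How Much of the Router Reserve Can Be Recovered: A Golden-Ratio Threshold for Tight Label-Free Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Manoharan's C3R layer controls contamination for each true query domain while observing only a routed domain. It does so by reserving the whole misrouting rate $\rho$ out of each budget $\alpha$. We ask how much of this reserve an efficient calibrator needs. A valid policy has *slack* $\varepsilon$ if no domain could gain recall by retuning its own threshold within the budget $\alpha-\varepsilon$.

For monotone losses, randomized thresholds and budgets $\alpha\ge\rho$, the worst-case answer is $\kappa\rho$, where $\kappa=(3-\sqrt5)/2\approx0.382$. Every larger constant is achievable in polynomial time for every router. Every smaller constant is PPAD-hard for budgets close to $\rho$, even when the query distribution is known. Constants below $2/9$ remain hard at every budget in $[\rho,1-\rho]$. With a single threshold per domain, as in C3R, hardness extends to every constant below $1/2$. For monotone recall we match this bound when the router's errors are concentrated or diffuse.

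The obstacle is computational. Given a margin between budget and misrouting rate, an unrestricted calibrator reaches any fixed positive slack and recall tolerance, using a number of labels per domain that is polylogarithmic in the number of domains.

## 1 Introduction

A retrieval system that serves several domains may promise each one a limit on wrong-domain results. If queries arrive with domain labels, each domain can tune its own filter until its budget is used up. Without labels, a router chooses the filter. Some queries are then served under another domain's threshold, so the domains draw on one another's budgets.

C3R [1] avoids this interaction by treating every misrouted query as fully contaminated. A domain with budget $\alpha$ and misrouting rate $\rho$ may spend at most $\alpha-\rho$ on its correctly routed queries. The reserve can be large: on NFCorpus, [1] reports a misrouting bound of $0.11$ against a budget of $0.15$. Whatever the misrouted queries do not use is lost.

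One could instead charge each domain the contamination that its misrouted queries actually incur. That charge depends on the other thresholds, which in turn depend on their own charges. We show that this feedback can encode arbitrary fixed-point computations, and we determine how much reserve makes it tractable.

**Contributions.** Throughout, losses are monotone in the threshold and each budget is at least the misrouting rate.

1. **A lower bound on slack (Section 4).** Slack $s\rho$ is PPAD-hard for every constant $s<\kappa=(3-\sqrt5)/2$ when budgets are close to $\rho$. At any budget in $[\rho,1-\rho]$, it is hard for $s<2/9$, and for $s<1/2$ if each domain must use a single threshold.
2. **A matching calibrator (Section 5).** A polynomial-time algorithm attains every constant above $\kappa$ with randomized thresholds. For single thresholds and monotone recall, we match $1/2$ for concentrated and for diffuse routers.
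3. **Calibration from few labels (Section 6).** Both the efficient guarantee and the zero-slack solution can be approximated from polylogarithmically many labels per domain, provided each budget exceeds a known misrouting bound by a margin.

**Results preview.** Since $\rho\le\alpha$, we have $\alpha-\kappa\rho\ge0.618\,\alpha$. An efficient calibrator can therefore keep every budget while giving each domain the recall that its own retuning could obtain from $61.8\%$ of its budget. Guaranteeing $61.9\%$ is PPAD-hard.

## 2 Related Work

**Risk control with groups.** Risk-controlling prediction sets [2] and conformal risk control [3] calibrate a monotone loss, and [3] also bounds the unused budget. Observed groups can be calibrated separately [4]. Aldirawi and Guo [5] study exact guarantees and limits for group-conditional risk control. Learn-then-Test [6] certifies several risks at once, and MultiRisk [7] gives near-tight control for thresholds set in sequence. Misrouting couples thresholds in cycles, so no such sequence need exist.

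The closest work is C3R [1], whose model we adopt. It proves validity and attributes its slack to the statistical difficulty of conditional inference. We know of no earlier computational lower bound for this model.

**Approximate equilibria.** Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [8]. They obtain tight constants for two-action polymatrix games and for the threshold games of Papadimitriou and Peng [9]. Tight results are also known for pacing and throttling [10] and for generalized circuits [11].

Our calibrator shares an idea with the algorithms of [8, 11]: leave a variable undecided until its inputs justify a commitment. Here we must narrow a whole interval of thresholds and pay for the randomization out of the same budget. The number $(3-\sqrt5)/2$ also appears as an approximation guarantee for bimatrix games [12].

**Reusing calibration data.** Section 6 applies private multiplicative weights [13] and its generalization guarantee [14]. Those tools are not new.

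## 3 Problem Setup

**Domains and levels.** There are $C\ge2$ domains. A query $q$ has a true domain $y(q)$ and a routed domain $\hat g(q)$, and the router is frozen. We omit the optional ambiguous bucket of [1]. Write
$$w_{cg}=\mathbb P(\hat g=g\mid y=c),\qquad \rho_c=\sum_{g\ne c}w_{cg}.$$

Candidates whose mismatch score exceeds a threshold are removed. Thresholds lie on a grid of levels $0,\dots,m$, where level $0$ returns nothing. Let $\ell_q(j)$ be the contamination loss at level $j$, and define
$$F_{cg}(j)=\mathbb E[\ell_q(j)\mathbf 1\{\hat g=g\}\mid y=c],\qquad U_c(j)=\mathbb E[\mathrm{recall}_q(j)\mathbf 1\{\hat g=c\}\mid y=c].$$
Until Section 6, these quantities and the budgets $\alpha_c$ are given as rational numbers.

**Policies and spillover.** A policy $\mu$ assigns each routed domain $g$ a distribution $\mu_g$ over levels, sampled afresh for each query. Extend $F_{cg}$ and $U_c$ linearly to distributions. The risk of true domain $c$ is
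$$F_{cc}(\mu_c)+I_c(\mu),\qquad I_c(\mu)=\sum_{g\ne c}F_{cg}(\mu_g).$$
We call $I_c$ its *spillover*. The term $U_c(\mu_c)$ is the only part of domain $c$'s recall that depends on $\mu_c$.

**Tightness.** A policy is *$(\varepsilon_c,\zeta)$-tight* if every domain $c$ satisfies
$$F_{cc}(\mu_c)+I_c(\mu)\le\alpha_c \tag{1}$$
and
$$U_c(\mu_c)\ge U_c(\nu)-\zeta\quad\text{whenever}\quad F_{cc}(\nu)+I_c(\mu)\le\alpha_c-\varepsilon_c. \tag{2}$$
Condition (1) is validity. We call $\varepsilon_c$ the *slack*, and a distribution $\nu$ as in (2) a *competitor*.

Even with exact router errors, the budget rescaling in [1] enforces $F_{cc}(\mu_c)\le\alpha_c-\rho_c$. Spillover may be zero, so its worst-case slack is at least $\rho_c$.

**Single thresholds.** In the *single-threshold version*, each $\mu_c$ and each competitor is supported on at most two adjacent levels. Such a distribution is a number $t\in[0,m]$, rounded at random to the grid. This is the policy class of [1] with randomized tie-breaking.

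## 4 A Lower Bound on Slack

**Assumption 1 (Monotone bounded loss).** We have $0=\ell_q(0)\le\dots\le\ell_q(m)\le1$.

**Assumption 2 (Budget at or above the router floor).** We have $\alpha_c\ge\rho_c$ for every $c$.

The running-maximum envelope used in [1] satisfies Assumption 1. Assumption 2 holds for every domain on which C3R does not abstain.

Without Assumption 2, tight policies may not exist. Suppose that domain 2 has no loss and obtains recall only at level $m$, while all misrouted queries of domain 1 go to domain 2 and are fully contaminated at that level. Condition (2), with $\zeta=0$ and $\varepsilon_2\le\alpha_2$, then forces $I_1=\rho_1$.

**Lemma 1 (Recall frontier).** *Under Assumption 1, one can compute in polynomial time continuous piecewise-linear maps $x\mapsto\nu_c(x)$, for $x\ge0$, such that:*

- *$\nu_c(x)$ maximizes $U_c(\nu)$ subject to $F_{cc}(\nu)\le x$;*
- *$F_{gc}(\nu_c(x))$ is nondecreasing in $x$ for every $g$.*

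*If Assumption 2 also holds, a $(0,0)$-tight policy exists, and finding one is in PPAD.*

*Proof.* Take the upper concave hull of the points $(F_{cc}(j),U_c(j))$, from risk $0$ to its first highest point. Choose one level for each vertex. The vertices have strictly increasing risks, so their levels increase by Assumption 1.

Between consecutive vertices, let $\nu_c(x)$ be the mixture of their levels that has risk $x$. Beyond the last vertex, use its level. This distribution is optimal and stochastically increasing in $x$, which gives both properties.

Under Assumption 2, the map
$$x\longmapsto\Big(\alpha_c-\sum_{g\ne c}F_{cg}(\nu_g(x_g))\Big)_c$$
sends $\prod_c[\alpha_c-\rho_c,\alpha_c]$ continuously into itself. At a fixed point, the policy $\mu_c=\nu_c(x_c)$ is $(0,0)$-tight. The map is built from sums, maxima, rational constants and rational scalings, and finding a fixed point of such a map is in PPAD [15]. ∎

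Thus zero slack is always attainable. Our main theorem shows that approaching it is hard.

**Theorem 1 (Lower bound).** *Fix rationals $\rho\in(0,\tfrac12)$, $\alpha\in[\rho,1-\rho]$ and $s>0$. In each case below, there is a constant $\zeta>0$ for which finding an $(s\rho,\zeta)$-tight policy is PPAD-hard:*

- *(a) $s<\kappa=(3-\sqrt5)/2$ and $\alpha\le(1+\theta)\rho$, where $\theta>0$ depends only on $s$;*
- *(b) $s<2/9$;*
- *(c) $s<1/2$, in the single-threshold version.*

*The hard instances have $m=2$, equally frequent domains, and monotone loss and recall. Every domain has budget $\alpha$, misrouting rate $\rho$, and impurity $\mathbb P(y\ne c\mid\hat g=c)\le2\rho$. One may further require either that each domain is misrouted to at most two others, or that $w_{cg}\le\rho/\sqrt C$ for all $g\ne c$.*

The proof is in Appendix A. By Lemma 1, the problems in (a) and (b) are PPAD-complete.

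**Intuition.** Take $\alpha=\rho$ and measure risk in units of $\rho$. A domain that often uses its lenient level loads other domains and forces them to be strict. This acts as a negation gate. The calibrator escapes the resulting circuit if it can leave every domain undecided.

At spillover $1-s$, competitors have nothing to spend, yet the domain still has budget $s$. With that budget it can use a lenient level of cost $1-s$ with probability $s/(1-s)$. The undecided state can sustain itself when
$$\frac{s}{1-s}\ge1-s,$$
which is the condition $s\ge\kappa$.

**What the bound rules out.** The calibrator in Theorem 1 knows the population, so more labels or better confidence bounds cannot help. The router may have any fixed accuracy $1-\rho>1/2$. The raw loss in the hard instances is already monotone, so the envelope is not responsible either.

## 5 The Narrowing Calibrator

Each domain keeps an interval $[x_c^-,x_c^+]$ of allowances for its correctly routed queries. It uses the upper endpoint with probability $p$ and the lower endpoint otherwise. Write
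$$I_c^\pm=\sum_{g\ne c}F_{cg}(\nu_g(x_g^\pm)),\qquad I_c=(1-p)I_c^-+pI_c^+ .$$
These quantities are recomputed after every move.

> **Algorithm 1: Interval narrowing**
>
> *Parameters:* an integer $N$ and $p\in[\tfrac12,1)$ with $pN$ an integer.
>
> *Initialize:* set $T_c=\alpha_c-(1-p)\rho_c$, $\Delta_c=\rho_c/N$, $x_c^-=\alpha_c-\rho_c$ and $x_c^+=T_c$.
>
> *Narrow:* while some $c$ with $x_c^-<x_c^+$ admits one of these moves, make one.
> - If $x_c^-+\Delta_c\le T_c-I_c$, raise $x_c^-$ by $\Delta_c$.
> - If $x_c^+>T_c-I_c^-$, lower $x_c^+$ by $\Delta_c$.
>
> *Serve:* use $\mu_c=(1-p)\,\nu_c(x_c^-)+p\,\nu_c(x_c^+)$.

**Theorem 2 (Matching upper bound).** *Suppose Assumptions 1 and 2 hold. Let $N\ge9$ and $p=\lfloor N(\sqrt5-1)/2\rfloor/N$. Algorithm 1 makes at most $CN$ moves, runs in time polynomial in $N$ and the input size, and returns a $((\kappa+2/N)\rho_c,\,0)$-tight policy.*

*Proof.* Each interval starts with length $pN\Delta_c$, and each move shortens one interval by $\Delta_c$. Hence the endpoints never cross and there are at most $CN$ moves. The endpoints stay on a fixed rational grid, so each move takes polynomial time.

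By Lemma 1, $I_c^-$ never decreases, $I_c^+$ never increases, and
$$0\le I_c^-\le I_c\le I_c^+\le\rho_c.$$
Fix $c$ and drop the subscript. Throughout the run,
$$x^-\le T-pI^+,\qquad x^+\ge T-I^--\Delta. \tag{3}$$
Both inequalities hold initially, when $x^-=T-p\rho$ and $x^+=T$. After a raise, $x^-\le T-I\le T-pI^+$. After a lowering, $x^+>T-I^--\Delta$. A domain's own moves do not change its spillover, and moves by other domains only relax (3).

*Recall.* At termination,
$$x^-\ge T-I-\Delta. \tag{4}$$
If $x^-<x^+$, this holds because no raise is available. If $x^-=x^+$, it follows from (3) and $I^-\le I$.

A competitor for slack $(1-p)\rho+\Delta$ therefore has $F_{cc}(\nu)\le x^-$. Both components of $\mu_c$ have at least its recall. Finally, $(1-p)\rho+\Delta\le(\kappa+2/N)\rho$.

*Validity.* The risk is at most $(1-p)x^-+px^++I$. If $x^-=x^+$, then (3) bounds it by
$$T-pI^++I=T+(1-p)I^-\le\alpha. \tag{5}$$
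Otherwise no lowering is available, so $x^+\le T-I^-$. The risk is then at most
$$(1-p)(T-pI^+)+p(T-I^-)+I=T+p^2I^+-(2p-1)I^-.$$
Our choice of $p$ gives $p\ge\tfrac12$ and $p^2\le1-p$. The last expression is therefore at most $T+(1-p)\rho=\alpha$. ∎

The two cases in the validity proof need reserves $(1-p)\rho$ and $p^2\rho$. They balance at $\kappa\rho$, and Theorem 1(a) shows that no polynomial-time method has a better worst-case constant unless PPAD is solvable in polynomial time.

**Single thresholds.** Theorem 1(c) can be matched for both kinds of router named in that theorem.

**Theorem 3 (Single-threshold upper bounds).** *Suppose Assumptions 1 and 2 hold and every $U_c$ is nondecreasing. Fix a rational $\xi>0$. In the single-threshold version, a $(\xi,0)$-tight policy exists. Moreover, with $\zeta=0$:*

- *(a) slack $\rho_c-\max_{g\ne c}w_{cg}+\xi$ is attainable in polynomial time;*
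- *(b) slack $\rho_c/2+2\sigma_c+\xi$ is attainable in expected polynomial time, given rationals $\sigma_c\ge0$ such that, for all $c$,*
$$\sigma_c^2\ge\tfrac12\ln(4C)\sum_{g\ne c}w_{cg}^2\qquad\text{and}\qquad\alpha_c\ge\rho_c+\sigma_c.$$

The proof is in Appendix B. If each domain is misrouted to at most two others, (a) gives slack at most $\rho_c/2+\xi$. If $w_{cg}\le\rho_c/\sqrt C$, one can take $\sigma_c=o(\rho_c)$ as $C$ grows. The constant $1/2$ is thus sharp in both cases, the second for fixed budgets strictly above the floor.

## 6 Calibration from Labelled Queries

A labelled query carries its true domain and its relevance judgments. Each domain's risk depends on $C$ thresholds, but we do not need to estimate it at every threshold vector.

**Theorem 4 (Few labels suffice).** *Suppose Assumption 1 holds, and let $\zeta,\gamma\in(0,1)$. Suppose we know rationals $r_c\in(0,1]$ with $\rho_c\le r_c\le\alpha_c-\zeta$. Given*
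$$n=\zeta^{-3}\operatorname{polylog}\!\big(Cm/(\zeta\gamma)\big)$$
*independent labelled queries from each domain, each of the following succeeds with probability at least $1-\gamma$:*

- *(a) a polynomial-time calibrator returns a $(\kappa r_c+2\zeta,\ \zeta)$-tight policy;*
- *(b) a calibrator with no time limit returns a $(\zeta,\zeta)$-tight policy.*

The proof is in Appendix B. The Clopper–Pearson bounds of [1], computed on a separate split, can serve as the $r_c$, with their failure probability added to $\gamma$.

**A worked example.** For NFCorpus, the reported misrouting bound is $0.11$, so the router term in the slack falls from $0.11$ to about $0.042$. For SciFact at budget $0.4$, it falls from $0.23$ to about $0.088$. These figures evaluate the worst-case guarantee and exclude sampling error. They are not measured recall gains.

## 7 Conclusion

Label-free calibration can use less reserve than C3R does. For monotone losses and budgets at or above the router floor, randomized thresholds bring the slack arbitrarily close to $(3-\sqrt5)/2$ times the misrouting rate. Any better worst-case constant is PPAD-hard, although a zero-slack policy always exists.

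**Scope and limitations.** The hardness concerns a growing number of domains, a frozen router, and thresholds indexed by the routed domain. Tightness protects each domain against improvement by its own retuning. Maximizing total recall subject to (1) is a different task and is a linear program, but it does not promise (2). When the raw loss is not monotone, our upper bounds measure competitors by its envelope. We do not claim that the label bound is optimal.

**Future work.** Two constants remain open. For randomized thresholds and budgets well above the floor, the efficient limit lies between $2/9$ and $\kappa$. For single thresholds with monotone recall and unrestricted routers, it lies between $1/2$ and $1$.

## Ethical Considerations

This work uses no data. Its guarantees concern average contamination within a domain. Randomized thresholds may give identical queries different results, so audited deployments should record the threshold used.

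## References

1. J. Manoharan. Certified Domain-Consistency for Multi-Domain Retrieval: Label-Free Per-Domain Contamination Control with Conformal Risk Guarantees. arXiv:2607.14157, 2026.
2. S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-Free, Risk-Controlling Prediction Sets. *Journal of the ACM*, 2021.
3. A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal Risk Control. *ICLR*, 2024.
4. V. Vovk. Conditional Validity of Inductive Conformal Predictors. *ACML*, 2012.
5. T. Aldirawi, W. Guo. Group-Conditional Conformal Risk Control: Exact Guarantees, Limits, and Overlapping Extensions. arXiv:2611.10472, 2026.
6. A. Angelopoulos, S. Bates, E. Candès, M. Jordan, L. Lei. Learn then Test: Calibrating Predictive Algorithms to Achieve Risk Control. arXiv:2110.01052, 2021.
7. S. Joshi, Y. Sun, H. Hassani, E. Dobriban. MultiRisk: Multiple Risk Control via Iterative Score Thresholding. arXiv:2512.24587.
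8. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong Inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.
9. C. Papadimitriou, B. Peng. Public Goods Games in Directed Networks. *EC*, 2021.
10. Z. Liu. Tight Inapproximability of Pacing and Throttling Equilibria in Second-Price Auctions. arXiv:2608.16682, 2026.
11. P. Kanellopoulos, T. Melissourgos. Tight Inapproximability for Generalized Circuits. arXiv:2610.26772, 2026.
12. C. Daskalakis, A. Mehta, C. Papadimitriou. Progress in Approximate Nash Equilibria. *EC*, 2007.
13. M. Hardt, G. Rothblum. A Multiplicative Weights Mechanism for Privacy-Preserving Data Analysis. *FOCS*, 2010.
14. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic Stability for Adaptive Data Analysis. *STOC*, 2016. arXiv:1511.02513.
15. K. Etessami, M. Yannakakis. On the Complexity of Nash Equilibria and Other Fixed Points. *SIAM Journal on Computing*, 2010.

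## Appendix A: Proof of the Lower Bound

**The source problem.** A Pure-Circuit instance is a circuit, possibly cyclic, in which every node is the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ subject to these rules.

- NOT: if the input is a bit, the output is its negation.
- NAND: if both inputs are $1$, the output is $0$. If either input is $0$, the output is $1$.
- PURIFY: at least one of the two outputs is a bit. If the input is a bit, both outputs equal it.

Finding a solution is PPAD-complete, even when every node is the input of exactly one gate and the interaction graph is bipartite [8, Corollary 2.3].

**Signals and loads.** Let $m=2$ and $A=\alpha/\rho\ge1$. The *signal* of domain $g$ is the probability $z_g$ that $\mu_g$ uses level 2.

Each domain sends its misrouted mass $\rho$ to one other domain, or splits it equally between two. These are its *inputs*. Every misrouted query has one candidate, which is wrong-domain and is first admitted at level 2. Thus $I_c=\rho u_c$, where the *load* $u_c$ is the average signal of the inputs of $c$.

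Admission levels can be realized with the mismatch score $1-\sum_c p(c\mid q)p(c\mid d)$ of [1]. Concentrate the query posterior on $\hat g(q)$, and give the document posterior mass $1-\tau$ on that domain. The mismatch is then $\tau$, for any chosen grid threshold $\tau$.

**Lemma 2 (One domain as a gate).** *Let $0\le a<b\le1$ be rationals with $b-a>s$, and put*
$$d=\min\{s,A-b\},\qquad \lambda(a,b)=\frac{d}{d+b-a-s}\le\frac{s}{b-a}.$$
*For every $\eta>0$, one can choose a domain's correctly routed queries and a constant $\zeta>0$ so that, in every $(s\rho,\zeta)$-tight policy, its load and signal satisfy*
$$u\le a\ \Rightarrow\ z\ge1-\eta,\qquad u\ge b\ \Rightarrow\ z\le\lambda(a,b)+\eta.$$
*In the single-threshold version, the second conclusion can be replaced by $z=0$.*

We call such a domain an *$(a,b)$-gate*.

*Proof.* Put
$$x_1=A-b-d,\qquad x_2=A-a-s,\qquad D=x_2-x_1=d+b-a-s.$$
Then $x_1\ge0$ and $D>0$. Also $M=1-\rho-\rho x_2$ is positive, since $\rho x_2<\alpha\le1-\rho$.

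Give each correctly routed query one candidate, according to the table. Masses are conditional on the true domain and sum to $1-\rho$. The rational $\delta\in(0,1)$ is chosen below.

| Mass | Candidate | First admitted at |
|---|---|---|
| $\rho x_1$ | wrong-domain, irrelevant | level 1 |
| $\rho D$ | wrong-domain, irrelevant | level 2 |
| $(1-\delta)M$ | in-domain, the only relevant document | level 1 |
| $\delta M$ | in-domain, the only relevant document | level 2 |

The three levels have risks $0,\rho x_1,\rho x_2$ and recalls $0,(1-\delta)M,M$.

Suppose $u\le a$. Then $x_2+u\le A-s$, so level 2 is a competitor. The policy's recall is at most $M-\delta M(1-z)$. Hence
$$1-z\le\frac{\zeta}{\delta M}. \tag{6}$$

Suppose instead that $u\ge b$. Put $B=A-u\le x_1+d$, and let $v$ be the probability of a nonzero level. Validity gives
$$x_1v+Dz\le B. \tag{7}$$
If $B\le d$, then $z\le d/D=\lambda(a,b)$.

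Otherwise $x_1>0$, so $d=s$ and $0<B-s\le x_1$. The distribution that uses level 1 with probability $(B-s)/x_1$, and level 0 otherwise, is a competitor. The policy's recall is at most $Mv$, so
$$Mv\ge(1-\delta)M\,\frac{B-s}{x_1}-\zeta.$$
This implies $x_1v\ge B-s-x_1(\delta+\zeta/M)$. Substituting in (7) gives
$$z\le\lambda(a,b)+\frac{x_1}{D}\Big(\delta+\frac\zeta M\Big).$$
Choosing $\delta$ small and then $\zeta$ small proves both implications.

For the single-threshold version, use the same table with $x_1=x_2=A-a-s$ and $D=0$. The proof of (6) is unchanged. If $z>0$, the domain uses only levels 1 and 2, so validity requires $x_2+u\le A$. That means $u\le a+s<b$. Hence $u\ge b$ forces $z=0$. ∎

**Two components suffice.** Suppose we have constants $0\le L<h<H<1$ with $(1+L)/2\le h$. Suppose also that we have two components $X$ and $Y$, each a fixed chain of gates, whose input load $u$ and output signal $z$ satisfy
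$$\begin{aligned}
X:&\quad u\le h\Rightarrow z\ge H,&\qquad u\ge H&\Rightarrow z\le L,\\
Y:&\quad u\le L\Rightarrow z\ge H,&\qquad u\ge h&\Rightarrow z\le h.
\end{aligned}$$
Decode a signal as $0$ if it is at most $L$, as $1$ if it is at least $H$, and as $\bot$ otherwise. Each circuit node is represented by the last domain of the component that outputs it.

- Implement NOT by $X$.
- Implement NAND by applying $X$ to the average of the two inputs. Two $1$ inputs give load at least $H$. A $0$ input gives load at most $(1+L)/2\le h$.
- Implement PURIFY on input $z$ by the outputs $X(X(z))$ and $X(Y(z))$. If $z\le h$, the first decodes to $0$. If $z\ge h$, the second decodes to $1$. Both decode to $0$ when $z\le L$, and both decode to $1$ when $z\ge H$.

Every tight policy therefore decodes to a Pure-Circuit solution. It remains to build $X$ and $Y$. In each case below, we take $\eta\le1-H$ small enough to preserve the stated strict inequalities. There are finitely many gate types, so one constant $\zeta$ serves for all.

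**Case (a).** Since $s<\kappa$, we have $s<(1-s)^2$. Choose a rational $h$ with
$$\max\{\tfrac12,\sqrt s\}<h<1-s.$$
Choose a rational $L>0$ small enough that $(1+L)/2\le h$ and $h(h-L)>s$. Then $h-L>s$ and
$$\lambda(L,h)\le\frac{s}{h-L}<h,$$
so an $(L,h)$-gate serves as $Y$.

Put $H=1-\theta$. If $A\le1+\theta$, then $A-H\le2\theta$. For a sufficiently small rational $\theta>0$, depending only on $s$, we have $H-h>s$ and
$$\lambda(h,H)\le\frac{2\theta}{1-\theta-h-s}<L.$$
An $(h,H)$-gate therefore serves as $X$.

**Case (b).** Take $L=\tfrac13$ and $h=\tfrac23$. An $(L,h)$-gate serves as $Y$, because $\lambda(L,h)\le3s<\tfrac23$.

Choose a rational $\omega\in(9s/2,1)$, put $a_i=\max\{\tfrac13,\tfrac23\omega^i\}$, and take an odd $k$ with $a_k=\tfrac13$. Since $a(1-a)\ge\tfrac29$ on $[\tfrac13,\tfrac23]$,
$$\frac{s}{1-a_i}\le\frac{9s}{2}a_i<\omega a_i\le a_{i+1}.$$
Choose a rational $H\in(\tfrac23,1)$ such that $s/(H-a_i)<a_{i+1}$ for all $i<k$.

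An $(a_i,H)$-gate maps loads at most $a_i$ to signals at least $H$. It maps loads at least $H$ to signals at most $a_{i+1}$. As $k$ is odd, the chain of these gates for $i=0,\dots,k-1$ serves as $X$.

**Case (c).** Take $L=0$, $h=\tfrac12$ and a rational $H\in(\tfrac12+s,1)$. The single-threshold $(h,H)$-gate and $(L,h)$-gate serve as $X$ and $Y$. Tight policies exist for these instances by Theorem 3.

**Properties of the router.** The construction has linear size, and each domain has at most two inputs. Each signal feeds at most two domains. With equal domain frequencies, the impurity is therefore at most $2\rho/(1+\rho)$.

For the diffuse variant, suppose the construction has $C_0$ domains. Replace each by $C_0$ copies, and spread each copy's misrouted mass evenly over all copies of its inputs. All copies of a domain have the same load. Lemma 2 holds for each copy, and hence for their average signal, which we use for decoding. The impurity is unchanged, $C=C_0^2$, and $w_{cg}\le\rho/\sqrt C$ for $g\ne c$. This completes the proof of Theorem 1. ∎

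## Appendix B: Additional Proofs

### Proof of Theorem 3

Identify single thresholds with $t\in[0,m]$, interpolating all curves linearly.

**Existence.** For $x\ge0$, define
$$\psi_c(x)=\max\{t\in[0,m]:F_{cc}(t)+\xi t/m\le x\}.$$
This function is continuous, nondecreasing and piecewise linear. It satisfies $F_{cc}(\psi_c(x))\le x$. Every $t$ with $F_{cc}(t)\le x-\xi$ has $t\le\psi_c(x)$, and hence no greater recall.

By Brouwer's theorem, the equations $t_c=\psi_c(\alpha_c-I_c(t))$ have a solution. That solution is $(\xi,0)$-tight.

**Part (a).** Let $g(c)\ne c$ maximize $w_{cg}$, and put $b_c=\rho_c-w_{c,g(c)}$. Consider the equations
$$t_c=\psi_c\big(\alpha_c-b_c-F_{c,g(c)}(t_{g(c)})\big).$$
The arguments are nonnegative by Assumption 2. Since
$$0\le I_c-F_{c,g(c)}(t_{g(c)})\le b_c,$$
any solution is $(b_c+\xi,0)$-tight.

Each variable depends on one other, so the dependency graph consists of disjoint cycles with trees attached. The composition around a cycle is a continuous self-map of $[0,m]$. Its factors are monotone and have $O(m)$ linear pieces each, so it has $O(Cm)$ pieces, with coefficients of polynomial length. Find a fixed point by examining the pieces, and then evaluate the remaining variables.

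**Part (b).** Run Algorithm 1 with budgets $\alpha_c-\sigma_c$, with $p=\tfrac12$, and with an even $N\ge1/\xi$. Replace $\nu_c(x)$ by the largest $t$ satisfying $F_{cc}(t)\le x$. This choice is monotone in $x$, so (3), (4) and (5) remain valid.

At termination, both endpoints satisfy
$$\alpha_c-\sigma_c-\rho_c/2-\xi\ \le\ x_c^\pm+I_c\ \le\ \alpha_c-\sigma_c. \tag{8}$$
The lower bound follows from (4). If the endpoints coincide, the upper bound is (5). Otherwise
$$x_c^++I_c\le T_c+\tfrac12(I_c^+-I_c^-)\le\alpha_c-\sigma_c.$$

Now fix one endpoint per domain by independent fair coins. The resulting spillover $I_c'$ has mean $I_c$ and is a sum of independent terms in $[0,w_{cg}]$. Hoeffding's inequality gives
$$\mathbb P(|I_c'-I_c|>\sigma_c)\le\frac1{2C}.$$
With probability at least $\tfrac12$, no domain has such a deviation. This event can be checked, so we redraw until it occurs.

By (8), the resulting policy is valid. Every competitor for slack $\rho_c/2+2\sigma_c+\xi$ has $F_{cc}(t)\le x_c^-$. It therefore uses a threshold no larger than the chosen one and has no greater recall. ∎

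### Proof of Theorem 4

We use the following result of [13, 14]. Given
$$\xi^{-3}\operatorname{polylog}\big(|\mathcal X|k/(\xi\beta)\big)$$
independent samples from a distribution on a finite set $\mathcal X$, a mechanism can estimate the means of $k$ adaptively chosen functions $\mathcal X\to[0,1]$. With probability at least $1-\beta$, all errors are at most $\xi$. Its time per query is polynomial in the sample size and $|\mathcal X|$.

Put $\xi=\zeta/8$, and split each domain's sample in two.

**First split.** Estimate $F_{cc}$ and $U_c$ by empirical means. The estimated loss curves are monotone and vanish at level 0. By Hoeffding's inequality and a union bound, all estimates are within $\xi$ with probability at least $1-\gamma/2$.

**Second split.** Encode each query of domain $c$ as an element of
$$\mathcal X_c=\{(g,j):g\ne c,\ 1\le j\le m\}\cup\{\bot\}.$$
Draw $V$ uniformly from $(0,1)$. Record $(g,j)$ if the query is misrouted to $g$ and $j$ is the first level with $\ell_q(j)\ge V$. Otherwise record $\bot$. The symbol $(g,j)$ then has probability $F_{cg}(j)-F_{cg}(j-1)$.

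It follows that $I_c(\mu)$ is the mean of the function
$$\phi_\mu(g,j)=\mu_g(\{j,\dots,m\}),\qquad\phi_\mu(\bot)=0.$$
Divide the probabilities of the pairs by $r_c$ and put the remaining mass on $\bot$. This defines a distribution $Q_c^*$ with $I_c(\mu)=r_cQ_c^*(\phi_\mu)$, where $Q(\phi)$ denotes expectation.

Run one mechanism per domain on the encoded sample, with $\beta=\gamma/(2C)$ and
$$k=1+\lceil4C\ln(Cm)/\xi^2\rceil.$$
All other data are independent of a given mechanism's sample. With probability at least $1-\gamma/2$, every answer is therefore within $\xi$. Assume from now on that both splits are accurate.

**Solve and check.** Keep a distribution $Q_c$ on $\mathcal X_c$, initially uniform. Repeat these steps for at most $k$ rounds.

1. Form a model from the first-split estimates, the curves $\hat F_{cg}(j)=r_c\sum_{i\le j}Q_c(g,i)$ for $g\ne c$, and the budgets $\alpha_c-4\xi$.
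2. Compute a policy $\mu$ for this model. For (a), use Theorem 2 with $N=\max\{9,\lceil2/\zeta\rceil\}$. For (b), use Lemma 1. Those proofs use $\rho_c$ only as a bound on total spillover, so they apply with $r_c$ in its place.
3. Ask each mechanism for $I_c(\mu)$. If every answer is within $2\xi$ of the model value $r_cQ_c(\phi_\mu)$, return $\mu$.
4. For each domain that fails, multiply $Q_c$ pointwise by $1\pm\xi\phi_\mu/2$ and normalize. The sign is that of the answer minus the model value.

A failure implies $\pm(Q_c^*-Q_c)(\phi_\mu)>\xi$. Using $t-t^2\le\ln(1+t)\le t$ for $|t|\le\tfrac12$, the update decreases $\mathrm{KL}(Q_c^*\Vert Q_c)$ by at least
$$\frac{\xi^2}{2}-\frac{\xi^2}{4}=\frac{\xi^2}{4}.$$
This divergence starts at no more than $\ln(Cm)$ and is nonnegative. The loop therefore returns within $k$ rounds. In (a), each policy is determined by the first-split frontier and grid endpoints, so all numbers retain polynom/ial length.

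**The returned policy.** Each spillover is within $3\xi$ of its model value. Hence the risk of $\mu_c$, and of any competitor against the same other thresholds, is within $4\xi$ of its model value. The reduced budgets give validity.

If $\mu$ has slack $\varepsilon_c$ in the model, every true competitor for slack $\varepsilon_c+8\xi$ is a competitor in the model. Its true recall exceeds that of $\mu_c$ by at most $2\xi$. Taking $\varepsilon_c\le\kappa r_c+\zeta$ in (a) and $\varepsilon_c=0$ in (b) proves the theorem. ∎
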